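# What a bandwidth can gain from local sparsity in conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The CDRodeo procedure of Nguyen [2018] selects a kernel bandwidth for a conditional density that depends, near the point of interest, on only $r$ of its $d$ components. We suppose that this holds near every point, and we ask whether a bandwidth with the $r$-dimensional rate always exists. It does not, although a fixed signed combination of kernel estimators has that rate. We determine the worst-case rate of the best bandwidth, chosen with full knowledge of the density. For large $d$, its effective dimension is $1,3,5,9$ when $r=1,2,3,4$, and it is of order $r^2$ in general. For greedy rules, which refine a partition one cut at a time, the effective dimension is exactly $\min(d,r(r+1)/2)$. Averaging over bandwidths or over partitions changes neither exponent. The results hold for every regularity, with no logarithmic gap.

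## 1 Introduction

### 1.1 Motivations

Let $f$ be the conditional density of $Y$ given $X$, viewed as a function of $d$ variables. If $f$ has regularity $s$, the quadratic risk of estimation is in general of order $n^{-2s/(2s+d)}$. Nguyen [2018] replaces $d$ by $r$, up to logarithms, when $f$ depends on only $r$ components in a neighbourhood of the point of interest. A distinctive feature of that work is that relevance is local: the $r$ components may be different at another point. The gain comes from the bandwidth, which is made small in the relevant directions and left large in the others.

Suppose now that every point has such a neighbourhood, of unspecified size. A wide window then reaches places where other components matter, and it may have to be narrowed in those directions too. This raises two questions that come before the design of any selection rule.

*Does a bandwidth with the $r$-dimensional rate exist at all? If not, how good is the best window, and can it be reached greedily?*

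### 1.2 Existing methodologies

The Rodeo algorithm [Lafferty and Wasserman, 2008] and the two-step method of Bertin and Lecué [2008] are analysed with a single set of relevant components. Nguyen [2018] requires a single set on a neighbourhood of side of order $1/\log n$. Nguyen, Lacour and Rivoirard [2022] obtain adaptation to the regularity, with a single set on a fixed neighbourhood.

Relevant sets that vary in space appear in Miller and Hall [2010], who stretch the window along locally redundant directions and study a fixed regression function. Kohler, Krzyżak and Langer [2022] obtain rates for neural networks when the function is assembled from low-dimensional pieces. Jeong and Ročková [2023] treat sums of trees under piecewise regularity and global sparsity. None of these works gives a limit on what the choice of a window can achieve. Tan, Agarwal and Yu [2022] do prove lower bounds for trees, but for additive functions, whose variables act simultaneously.

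Our proofs draw on query complexity. A disjoint union of subcubes of codimension at most $r$ has a decision tree of depth $O(r^2)$ (see [Göös, 2015]). The pointer function of Göös, Pitassi and Watson [2018] shows that this order is attained. For certificates, the quadratic order was reached up to logarithms by Balodis et al. [2023], and without logarithms by Pabbaraju [2026]. To our knowledge, these results have not been related to bandwidth selection.

### 1.3 Our strategy and contributions

We let an oracle who knows $f$ tune each method. We say that the method has *effective dimension* $k$ if its worst-case quadratic risk is then of order $n^{-2s/(2s+k)}$. For $d$ large enough, we obtain the following values.

| Method | $r=1$ | $r=2$ | $r=3$ | $r=4$ | general $r$ |
|---|---|---|---|---|---|
| Fixed signed combination | 1 | 2 | 3 | 4 | $r$ |
| Best bandwidth, or best average over bandwidths | 1 | 3 | 5 | 9 | of order $r^2$ |
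| Best greedy partition, or best forest | 1 | 3 | 6 | 10 | $r(r+1)/2$ |

The first line is an elementary benchmark, and the other two are our contribution. They have three consequences.

1. As soon as $2\le r<d$, even the best bandwidth loses a power of $n$.
2. For $r\geq3$ and $d\ge r(r+1)/2$, greedy partitioning loses a further power of $n$.
3. Positive weights cannot repair either loss, whereas signed weights repair both.

The strategy is to identify the second line with a certificate size and the third with a decision depth, and then to evaluate these two quantities. The depth is found exactly for all $r$ and $d$. The certificate size is found exactly for $r\le4$, and only up to an absolute factor for larger $r$.

### 1.4 Overview

Section 2 defines the estimators and Section 3 states the results. Section 4 describes the smallest example. All proofs are in Section 5.

## 2 The methods

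We observe i.i.d. vectors $W_i=(X_i,Y_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, $i=1,\dots,n$. We put $d=d_1+d_2$ and $Q=[0,1]^d$. The marginal density $f_X$ is taken to be known, which includes ordinary density estimation ($d_1=0$). For a bounded function $\Gamma$ vanishing outside $Q$, let
$$\hat f[\Gamma]:=\frac1n\sum_{i=1}^n\frac{\Gamma(W_i)}{f_X(X_i)}.$$
We fix an integer $p\ge1$.

**Kernel estimators.** Let $K$ be a $\mathcal C^1$ function supported in $[-\frac12,\frac12]$, with integral one and vanishing moments of orders $1,\dots,p-1$. Let $w$ be the centre of $Q$. For $h\in(0,1]^d$, set
$$K_h(v):=\prod_{j=1}^d h_j^{-1}K(v_j/h_j),\qquad \hat f_h(w):=\hat f[K_h(w-\cdot)].$$
This is the family of Bertin, Lacour and Rivoirard [2016], from which CDRodeo selects. For a finitely supported probability $\mu$ on bandwidths, we write $\hat f_\mu(w):=\sum_h\mu(h)\hat f_h(w)$.

**Greedy partitions.** A *tree* $T$ is a partition of $Q$ into boxes, called leaves, obtained by successive cuts. Each cut divides one box in two, perpendicularly to an axis, at an arbitrary position. This is the partition analogue of Rodeo: the window around a point is narrowed one direction at a time, and each decision depends on the point only through its current window.

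For a box $V$, let $\Pi_V$ be the orthogonal projection of $L^2(V)$ on the polynomials of degree less than $p$ in each variable. Let $\Pi_T$ act as $\Pi_V$ on each leaf $V$. We identify these operators with their kernels and set
$$\hat f_T(u):=\hat f[\Pi_T(u,\cdot)].$$
For $p=1$ this is a histogram. A *forest* is a finitely supported probability $\nu$ on trees, and $\hat f_\nu:=\sum_T\nu(T)\hat f_T$.

**Signed combinations.** For $\eta\in(0,1]$, write $k_\eta:=\eta^{-1}K(\cdot/\eta)$ and
$$\Gamma_\eta(u):=\sum_{|J|\le r}\ \prod_{j\in J}(k_\eta-k_1)(w_j-u_j)\prod_{j\notin J}k_1(w_j-u_j).\tag{1}$$
Then $\hat f[\Gamma_\eta]$ is a linear combination, with fixed coefficients, of the $\hat f_h(w)$ with $h\in\{\eta,1\}^d$. This is the construction of Smolyak [1963], and a form of marginal integration [Linton and Nielsen, 1995].

## 3 Theoretical results

### 3.1 Assumptions

**Assumption 1 (Design).** We have $\delta\le f_X\le1/\delta$ on $[0,1]^{d_1}$, for some $\delta>0$.

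We call a function *locally $r$-sparse* if every point of its domain has a neighbourhood on which the function depends on at most $r$ coordinates.

**Assumption 2 (Local sparsity).** The restriction of $f$ to $Q$ is locally $r$-sparse, with $1\le r\le d$.

**Assumption 3 (Regularity).** On $Q$, the function $f$ is continuous and bounded by $L\geq1$. For some $0<s\le p$, with $l=\lceil s\rceil-1$, it satisfies along every axis
$$|\partial_j^lf(u+ze_j)-\partial_j^lf(u)|\le L|z|^{s-l}.$$

We denote by $\mathcal F$ the class of conditional densities satisfying Assumptions 2 and 3. Assumption 1 is in force throughout. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d,r,s,L,\delta,p$ and $K$. The sample size is large enough in terms of the same quantities.

### 3.2 Certificates

Let $g$ be a function on $Q$ and let $o\in Q$. A set $J$ of coordinates is a *certificate* for $g$ at $o$ if $g$ is constant on the fibre $\{u\in Q:u_J=o_J\}$. Let $\mathsf C(g,o)$ be the smallest size of a certificate. We define
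$$\kappa=\kappa(r,d):=\max\{\mathsf C(g,o):\ g\text{ continuous and locally $r$-sparse on }Q,\ o\in Q\}$$
and
$$D:=\min\Big(d,\frac{r(r+1)}2\Big).$$

### 3.3 Main results

We begin with the benchmark.

**Proposition 1.** *With $\eta=n^{-1/(2s+r)}$,*
$$\sup_{f\in\mathcal F}\mathbb E\big(\hat f[\Gamma_\eta]-f(w)\big)^2\le Cn^{-\frac{2s}{2s+r}}.$$
*A signed combination of a bounded number of tree estimators, not depending on $f$, satisfies the same bound for the squared $L^2(Q)$ risk.*

This is the classical minimax rate for a function of $r$ known variables, and for interaction models of order $r$ [Stone, 1994]. The losses below are therefore due to the methods, and not to the size of $\mathcal F$.

**Theorem 2 (The best bandwidth).**
$$\sup_{f\in\mathcal F}\ \inf_h\ \mathbb E\big(\hat f_h(w)-f(w)\big)^2\ \asymp\ \sup_{f\in\mathcal F}\ \inf_\mu\ \mathbb E\big(\hat f_\mu(w)-f(w)\big)^2\ \asymp\ n^{-\frac{2s}{2s+\kappa}}.$$

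Since the infima are inside the supremum, the lower bound covers any choice based on $f$ or on an independent sample. The next statement applies to a choice made on the same sample. Put $\sigma_h:=(n\prod_jh_j)^{-1/2}$.

**Corollary 3.** *There is $f\in\mathcal F$, depending on $n$, such that for any deterministic set $\mathcal H$ of $N$ bandwidths, with probability at least $1/2$,*
$$|\hat f_h(w)-f(w)|+\sqrt N\,\sigma_h\ \ge\ c\,n^{-\frac s{2s+\kappa}}\qquad\text{for all }h\in\mathcal H.$$

CDRodeo selects among $N=O((\log n)^d)$ bandwidths. Up to logarithms, its output thus has either an error or a nominal standard deviation at least as large as the $\kappa$-dimensional rate.

**Theorem 4 (The value of $\kappa$).**

1. *For all $r\le d$, we have $\min(d,2r-1)\le\kappa\le D$.*
2. *For $r\ge3$, we have $\kappa\le r(r+1)/2-1$.*
3. *For $r=1,2,3,4$, the number $\kappa$ is the minimum of $d$ and of $1,3,5,9$ respectively.*
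4. *We have $\kappa\ge\min(\lfloor r/12\rfloor,\lfloor\sqrt{d/2}\rfloor)^2$. Hence $\kappa$ is of order $\min(d,r^2)$, with absolute constants.*

**Theorem 5 (The best greedy partition).**

1. *For trees and forests,*
$$\sup_{f\in\mathcal F}\ \inf_T\ \mathbb E\|\hat f_T-f\|_{L^2(Q)}^2\ \asymp\ \sup_{f\in\mathcal F}\ \inf_\nu\ \mathbb E\|\hat f_\nu-f\|_{L^2(Q)}^2\ \asymp\ n^{-\frac{2s}{2s+D}}.$$
2. *For trees with at most $N$ leaves,*
$$\sup_{f\in\mathcal F}\ \inf_{|T|\le N}\|f-\Pi_Tf\|_{L^2(Q)}\asymp N^{-s/D}.$$
3. *In contrast, for every $f\in\mathcal F$ and $u\in Q$, there is a box $V\ni u$ such that*
$$\mathbb E\big(\hat f[\Pi_V(u,\cdot)]-f(u)\big)^2\le Cn^{-\frac{2s}{2s+\kappa}}.$$

Points 1 and 3 use the same local estimator. The gap between $\kappa$ and $D$ is thus the cost of requiring the windows to come from successive cuts. When $r(r+1)/2\ge d$, forests gain nothing from local sparsity in the worst case.

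These are uniform statements, and they do not contradict Nguyen [2018], where the neighbourhood has logarithmic size. Our least favourable densities have neighbourhoods of side of order $n^{-1/(2s+\kappa)}$ or $n^{-1/(2s+D)}$. For $2\le r<d$, this is still much larger than the $r$-dimensional bandwidth $n^{-1/(2s+r)}$.

### 3.4 Complexity

The sum (1) need not be expanded. It is the sum of the coefficients of degree at most $r$ of the polynomial
$$\xi\mapsto\prod_{j=1}^d\big(k_1+\xi(k_\eta-k_1)\big)(w_j-u_j).$$
For given $r$ and $s$, the benchmark is therefore computed in $O(rdn)$ operations.

## 4 An example

Take $d=3$ and $r=2$. Let $\phi_0,\phi_1$ be smooth bumps with disjoint supports, and let
$$G(u)=\phi_1(u_1)\phi_0(u_2)+\phi_1(u_2)\phi_0(u_3)+\phi_1(u_3)\phi_0(u_1).\tag{2}$$
The three terms are supported on three disjoint bars, so $G$ is locally $2$-sparse.

Let $o$ be a point with $\phi_0(o_j)=1$ for all $j$. No component is relevant near $o$, yet each of the three axis-parallel lines through $o$ crosses a bar. A window centred at $o$ must be narrow in all three directions to avoid the bars.

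For $s=2$, Theorems 2 and 5 give the rate $n^{-4/7}$, as if there were no sparsity. The combination
$$\hat f_{(\eta,\eta,1)}+\hat f_{(\eta,1,\eta)}+\hat f_{(1,\eta,\eta)}-\hat f_{(\eta,1,1)}-\hat f_{(1,\eta,1)}-\hat f_{(1,1,\eta)}+\hat f_{(1,1,1)}$$
has the rate $n^{-2/3}$. Its windows meet the bars, but the resulting biases cancel.

## 5 Proofs

### 5.1 Outlines of the proofs

The upper bounds rest on Lemma 7: a maximal set of relevant components remains relevant along an entire fibre, so two such sets intersect. Lemma 8 sharpens the resulting bound for $r=3$.

The lower bounds start from combinatorial examples (Lemma 10), which are smoothed (Lemma 9) and made to oscillate at a fine scale. Two kinds of cancellation must then be excluded. A kernel taking negative values may have bandwidths with zero bias [Sain and Scott, 2002], and Lemma 11 deals with this. The biases of different trees might also cancel in a forest. This is excluded by the positivity of the operators $\mathrm{Id}-\Pi_T$, once Lemma 12 has treated a single tree.

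### 5.2 Intermediate results

**Lemma 6 (Bias and variance).** *Let $f\in\mathcal F$.*

1. *Let $u\in Q$ and let $J$ be a set of coordinates. For $j\in J$, let $\gamma_j$ be supported in a subinterval of $[0,1]$ of length $\eta$ containing $u_j$. Suppose that $\|\gamma_j\|_1\le C$ and that $\int\gamma_jP=P(u_j)$ for all polynomials $P$ of degree less than $p$. Then, for all $y\in[0,1]^{J^c}$,*
$$\Big|\int\prod_{j\in J}\gamma_j(v_j)\,f(v_J,y)\,dv_J-f(u_J,y)\Big|\le C\eta^s.$$
2. *We have $n\operatorname{Var}\hat f[\Gamma]\le\frac L\delta\int\Gamma^2$. If $f\ge\frac12$ on $Q$, then $n\operatorname{Var}\hat f[\Gamma]\ge\frac\delta2\int\Gamma^2-(\int\Gamma f)^2$.*

In the next two lemmas, $g$ is an arbitrary function on a cube, possibly discontinuous. We call $j$ *relevant at $u$* if every neighbourhood of $u$ contains two points that differ only in coordinate $j$ and have different values of $g$. Let $\mathcal R(u)$ be the set of these coordinates.

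On a small box around $u$, the function $g$ depends only on the coordinates in $\mathcal R(u)$. Local $r$-sparsity therefore means that $|\mathcal R(u)|\le r$ for all $u$. Let $\mathcal M$ be the family of those sets $\mathcal R(u)$ that are maximal for inclusion.

The *depth* of a constant function is $0$. A function has depth at most $k\geq 1$ if it is constant, or if there is a coordinate such that every restriction obtained by fixing that coordinate has depth at most $k-1$.

**Lemma 7 (Maximal relevant sets).** *Let $g$ be non-constant and locally $r$-sparse.*

1. *If $\mathcal R(u)=R\in\mathcal M$, then $\mathcal R(v)=R$ whenever $v_R=u_R$.*
2. *Any two members of $\mathcal M$ intersect, and $g$ depends only on the coordinates in $\bigcup\mathcal M$.*
3. *If $H$ meets every member of $\mathcal M$, then fixing the coordinates in $H$ leaves a locally $(r-1)$-sparse function.*
4. *For every $o$, we have $\mathsf C(g,o)\le\operatorname{depth}(g)\le r(r+1)/2$.*

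**Lemma 8.** *If $g$ is locally $3$-sparse, then $\mathsf C(g,o)\le5$ for every $o$.*

Let $\Sigma$ be a finite alphabet. A *partial word* assigns letters to some of the coordinates. A *system of width $r$* is a family of partial words, called terms, with two properties: each term has at most $r$ letters, and any two terms disagree at some coordinate. A complete word is *accepted* if it extends a term.

For $\sigma\in\Sigma$, choose smooth functions $\phi_\sigma$ with values in $[0,1]$ and with disjoint compact supports in $(0,1)$. We require $\phi_\sigma=1$ on an interval $I_\sigma$ of length $\rho>0$, and we extend $\phi_\sigma$ with period one. To a system we associate the function
$$G(u):=\sum_{\text{terms }\alpha}\ \prod_{j\in\operatorname{dom}\alpha}\phi_{\alpha_j}(u_j).$$

**Lemma 9.** *The function $G$ is smooth, locally $r$-sparse and takes values in $[0,1]$. On $\prod_jI_{\sigma_j}$, it equals $1$ if the word $(\sigma_j)$ is accepted and $0$ otherwise.*

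**Lemma 10 (Three systems).**

1. *There is a binary system of width $r$ on $2r-1$ coordinates that rejects the zero word and accepts every word with a single $1$.*
2. *For $k\ge1$, there is a binary system of width $12k$ on $k(2k-1)$ coordinates that rejects the zero word and, for every $J$ with $|J|<k^2$, accepts a word vanishing on $J$.*
3. *There is a system of width $r$ on $r(r+1)/2$ coordinates, together with a family of partial words called admissible, such that:*
   - *the empty word is admissible;*
   - *an admissible word can be extended admissibly to any further coordinate;*
   - *an incomplete admissible word has both an accepted and a rejected completion.*

Point 2 is due to Pabbaraju [2026]. We include a version of his argument to make the constants explicit. Point 3 modifies the pointer function of Göös, Pitassi and Watson [2018]. In our version each column points to only half of the others, which is what makes the bound of Lemma 7 exact.

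Fix a smooth $1$-periodic function $\psi$ with range $[-1,1]$ that vanishes on $[0,\frac12]$. Fix also a smooth $\omega_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\Lambda\ge1$, put
$$\omega(z):=\omega_0(\Lambda^{-1}\log|z|),\qquad\omega(0):=0,\qquad\ell(z):=\omega(z)\psi(z).$$

**Lemma 11 (The kernel acts almost positively).** *For every $A$-Lipschitz function $\varphi$ on $[-1,1]$ and every $\lambda>0$,*
$$\Big|\int K(z)\varphi(\ell(\lambda z))\,dz-\int_0^1\varphi(\omega(\lambda)\psi(\theta))\,d\theta\Big|\le\frac{CA}\Lambda,$$
*where $C$ depends only on $K$ and $\omega_0$.*

For the last lemma, let $G$ come from point 3 of Lemma 10. If $d<r(r+1)/2$, choose an admissible word on the surplus coordinates and freeze them in the corresponding intervals $I_\sigma$. In all cases $G$ is then a function of $D$ variables. For an integer $m\ge1$, put $F_m(u):=G(mu_1,\dots,mu_D)$.

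**Lemma 12 (A tree is either inaccurate or fine).** *There are $c_0>0$ and $M\ge1$ such that, for every $m$ and every tree $T$,*
$$\|F_m-\Pi_TF_m\|_2^2+v(T)\ge c_0.$$
*Here $v(T)$ is the total volume of the leaves whose first $D$ sides are all at most $M/m$.*

### 5.3 Proofs of the main results

We shall use the following construction twice. Let $F\ge0$ be smooth and locally $r$-sparse on $\mathbb R^d$, and suppose that $F$ and each of its derivatives are bounded. For some $\varepsilon>0$ and all $t\in(0,1]$, the function
$$u\mapsto\tfrac12+\varepsilon t^sF(u/t)\tag{3}$$
takes values in $[\frac12,1]$ and satisfies Assumptions 2 and 3. Indeed, the increments of its $l$-th derivatives over a distance $|z|$ are at most $C\varepsilon t^{s-l}\min(1,|z|/t)\le C\varepsilon|z|^{s-l}$. Its restriction to $Q$ extends to a member of $\mathcal F$, by placing the missing conditional mass on $y\in[2,3]^{d_2}$. The same holds with $u$ replaced by $w-u$.

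#### 5.3.1 Proof of Proposition 1

Let $|J|>r$, and consider a box in $Q$ spanned by the directions in $J$. The alternating sum of $f$ over its vertices is additive under subdivision of the box. By compactness, on every small enough box $f$ is independent of some coordinate in $J$, and the sum is zero. It is therefore zero on every such box.

Applying this to the box with opposite vertices $u$ and $(0_J,u_{J^c})$ writes $f(u)$ as a sum of functions, each independent of some coordinate in $J$. Since $k_\eta-k_1$ has integral zero, the product indexed by $J$ in (1) would integrate $f$ to zero.

The sum of these products over all subsets $J$ is $K_{(\eta,\dots,\eta)}(w-u)$. Hence $\hat f[\Gamma_\eta]$ has the same mean as $\hat f_{(\eta,\dots,\eta)}(w)$. By Lemma 6, its bias is at most $C\eta^s$. Its variance is at most $C/(n\eta^r)$, because $\int\Gamma_\eta^2\le C\eta^{-r}$. This proves the first statement.

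For trees, replace $k_\eta$ by the kernel of the projection on piecewise polynomials of degree less than $p$ over $\lceil1/\eta\rceil$ equal intervals. Replace $k_1$ by the corresponding kernel for a single interval. Their difference annihilates constants, so the same argument applies at every point of $Q$. Each term in the expansion is the estimator of a product partition, which is a tree. ∎

#### 5.3.2 Proof of Theorem 2

*Upper bound.* Let $J$ be a certificate for $f$ at $w$ with $|J|\le\kappa$. Take $h_j=\eta$ for $j\in J$ and $h_j=1$ otherwise. Integrate first in the directions of $J$. By Lemma 6, this gives $f(w_J,y)+O(\eta^s)=f(w)+O(\eta^s)$, uniformly in $y$. The risk is thus at most $C(\eta^{2s}+n^{-1}\eta^{-\kappa})$, and we take $\eta=n^{-1/(2s+\kappa)}$.

*Lower bound, step 1: a smooth extremal function.* Let $(g,o)$ attain the maximum defining $\kappa$. Extend $g$ to $\mathbb R^d$ by projecting each coordinate on $[0,1]$. By compactness, $g$ depends on at most $r$ coordinates on every cube of some fixed side.

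Let $\tilde g$ be the convolution of $g$ with a smooth probability density. If the support of this density is small enough, $\tilde g$ is locally $r$-sparse. It is also still non-constant on each of the finitely many fibres $\{u\in Q:u_J=o_J\}$ with $|J|<\kappa$. Put
$$G(v):=\big(\tilde g(o+v)-\tilde g(o)\big)^2.$$
Then $G\geq 0$ and $G(0)=0$. Since $\psi$ is continuous with range $[-1,1]$,
$$b_0:=2^{-d}\min_{|J|<\kappa}\int_{[0,1]^{J^c}}G\big(0_J,(\psi(\theta_j))_{j\notin J}\big)\,d\theta>0.$$

*Step 2: the bias of every bandwidth.* Let $t=n^{-1/(2s+\kappa)}$ and, as in (3),
$$f(u):=\tfrac12+\varepsilon t^s\,G\Big(\ell\big(\tfrac{w_1-u_1}t\big),\dots,\ell\big(\tfrac{w_d-u_d}t\big)\Big).$$
The constant $\Lambda$ is fixed below, and $\varepsilon$ is chosen after it. We have $f(w)=\frac12$. With $\lambda_j=h_j/t$, the bias of $\hat f_h(w)$ is
$$B_h=\varepsilon t^s\int\prod_jK(z_j)\,G\big(\ell(\lambda_1z_1),\dots,\ell(\lambda_dz_d)\big)\,dz.$$
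Apply Lemma 11 to one coordinate at a time. At each step, the Lipschitz constant is at most $\|K\|_1^{d-1}$ times that of $G$ on $[-1,1]^d$. We obtain, with $C_1$ independent of $\Lambda$, $h$ and $t$,
$$\frac{B_h}{\varepsilon t^s}\ge b(h)-\frac{C_1}\Lambda,\qquad b(h):=\int_{[0,1]^d}G\big((\omega(\lambda_j)\psi(\theta_j))_{j\le d}\big)\,d\theta\ge0.\tag{4}$$

Let $J(h):=\{j:h_j<e^{2\Lambda}t\}$, and call $h$ *wide* if $|J(h)|<\kappa$. For $j\notin J(h)$ we have $\omega(\lambda_j)=1$. Restricting the integral to $\theta_j\le\frac12$ for $j\in J(h)$ shows that $b(h)\ge b_0$ for every wide $h$.

*Step 3: conclusion.* Put $\beta:=(2+2\|K\|_1^d)^{-1}$, and fix $\Lambda$ so that $C_1/\Lambda\le\beta b_0/2$. Let $\mu$ be arbitrary. If $\mu$ gives mass at least $\beta$ to wide bandwidths, then (4) shows that $\hat f_\mu(w)$ has bias at least $\varepsilon t^s\beta b_0/2$.

Otherwise, let $\Gamma:=\sum_h\mu(h)K_h(w-\cdot)$. Let $E$ be the set of $u\in Q$ such that $|u_j-w_j|\le e^{2\Lambda}t$ for at least $\kappa$ indices $j$. Then $|E|\le Ct^\kappa$, and $E$ contains the support of $K_h(w-\cdot)$ whenever $h$ is not wide. Therefore
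$$\int_E\Gamma\ge1-\beta-\beta\|K\|_1^d=\tfrac12.$$
By the Cauchy–Schwarz inequality, $\int\Gamma^2\ge ct^{-\kappa}$. Since $|\int\Gamma f|\le\|K\|_1^d$, Lemma 6 gives a variance of at least $ct^{-\kappa}/n=ct^{2s}$.

In both cases the risk is at least $ct^{2s}$. Point masses $\mu$ give the statement for a single bandwidth. ∎

#### 5.3.3 Proof of Corollary 3

By Lemma 6, $\operatorname{Var}\hat f_h(w)\le C\sigma_h^2$. The density just constructed therefore satisfies $|B_h|+\sigma_h\ge cn^{-s/(2s+\kappa)}$ for all $h$. By Chebyshev's inequality and a union bound, with probability at least $1/2$,
$$|\hat f_h(w)-\mathbb E\hat f_h(w)|\le C\sqrt N\sigma_h\quad\text{for all }h\in\mathcal H.$$
On this event $|B_h|\le|\hat f_h(w)-f(w)|+C\sqrt N\sigma_h$, which gives the claim. ∎

#### 5.3.4 Proof of Theorem 4

Lemma 7 gives $\kappa\le D$. Its points 2 and 3 show that fixing at most $r$ coordinates lowers the local sparsity from $r$ to $r-1$. Iterating down to sparsity $3$ and applying Lemma 8 proves point 2.

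Call $j$ *sensitive* for $g$ at $o$ if $g$ is not constant on the line through $o$ in direction $j$. Every certificate contains every sensitive coordinate. Sensitivity is preserved when other coordinates are fixed at their values in $o$, and when dummy coordinates are added. So point 1 of Lemma 10, with Lemma 9, gives $\kappa\ge\min(d,2r-1)$. This completes point 1, and proves point 3 for $r\le3$.

For $r=4$, we compose the example (2) with itself, as Nisan and Szegedy [1994] do for its Boolean counterpart. Let $a$ be an affine map with $a(0)\in I_0$ and $a(1)\in I_1$. The function
$$(u,u',u'')\mapsto G\big(a(G(u)),a(G(u')),a(G(u''))\big)$$
is continuous and locally $4$-sparse. It vanishes when all nine coordinates equal $a(0)$, and it equals $1$ when exactly one of them is moved to $a(1)$. Hence $\kappa(4,d)\ge\min(d,9)$, which matches point 2.

Point 4 follows from Lemma 9 and point 2 of Lemma 10, with $k=\min(\lfloor r/12\rfloor,\lfloor\sqrt{d/2}\rfloor)$. ∎

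#### 5.3.5 Proof of Theorem 5

*Upper bounds.* Let $f\in\mathcal F$ and $m\ge1$. We construct a tree with $m^D$ leaves such that
$$\|f-\Pi_Tf\|_2\le Cm^{-s}.\tag{5}$$
By Lemma 7, $f$ has depth at most $D$. However, the next coordinate to be fixed depends on the exact values of the earlier ones, and these vary within a box. We follow the choice that is valid on the largest part of the box.

For a set $J$ of coordinates, let $E_{J,k}$ be the set of $a\in[0,1]^J$ such that $f(a,\cdot)$ has depth at most $k$. It is closed when $k=0$, by continuity, and when $|J|=d$. In the other cases it is the union over $j\notin J$ of the sets
$$E_{J,k}^j:=\{a:(a,z)\in E_{J\cup\{j\},k-1}\text{ for all }z\in[0,1]\}.$$
By induction, all these sets are closed.

At stage $k$ of the construction, each box has the form $V\times[0,1]^{J^c}$, where $|J|=k$ and $V$ is a cube of side $1/m$ satisfying
$$|V\cap E_{J,D-k}|\ge d^{-k}|V|.$$
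For $k=0$ this simply means that $f$ has depth at most $D$. If $k<D$, some $j\notin J$ satisfies $|V\cap E^j_{J,D-k}|\ge d^{-k-1}|V|$. Cutting direction $j$ into $m$ equal parts then gives boxes of stage $k+1$. We stop at stage $D$.

Consider a leaf $V\times[0,1]^{J^c}$, and let $P_y:=\Pi_Vf(\cdot,y)$. By Lemma 6, $|f(\cdot,y)-P_y|\le Cm^{-s}$ on $V$, for every $y$. On $V\cap E_{J,0}$ we have $f(\cdot,y)=f(\cdot,0)$, so that $|P_y-P_0|\le Cm^{-s}$ there.

We now use the Remez inequality [Brudnyi and Ganzburg, 1973]. If $E$ is a measurable subset of a cube $V$ with $|E|\ge\alpha|V|$, then every polynomial $P$ satisfies $\sup_V|P|\le C\sup_E|P|$, where $C$ depends only on $\alpha$, the degree and the dimension. It follows that $|P_y-P_0|\le Cm^{-s}$ on all of $V$. Thus $|f-P_0|\le Cm^{-s}$ on the leaf, which proves (5).

Taking $m=\lfloor N^{1/D}\rfloor$ gives the upper bound in point 2. The projection $\Pi_T$ has rank $p^dm^D$, so the integrated variance of $\hat f_T$ is at most $Cm^D/n$. Taking $m=\lceil n^{1/(2s+D)}\rceil$ gives the upper bound in point 1.

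For point 3, take a certificate $J$ for $f$ at $u$ with $|J|\le\kappa$. Let $V\ni u$ have side $n^{-1/(2s+\kappa)}$ in the directions of $J$ and side $1$ in the others. The proof of the upper bound in Theorem 2 applies unchanged.

*Lower bounds.* Let $f=\frac12+\varepsilon m^{-s}F_m$, as in (3). A tree with at most $N$ leaves has $v(T)\le N(M/m)^D$. This is at most $c_0/2$ for $m=\lceil M(2N/c_0)^{1/D}\rceil$, and Lemma 12 gives point 2.

For point 1, take $m=\lceil n^{1/(2s+D)}\rceil$. Let $\nu$ be a forest and put $\Pi:=\sum_T\nu(T)\Pi_T$. By Lemma 6, and since $\|\Pi f\|_2\le1$,
$$\mathbb E\|\hat f_\nu-f\|_2^2\ge\varepsilon^2m^{-2s}\|F_m-\Pi F_m\|_2^2+\frac1n\Big(\frac\delta2\|\Pi\|_{\rm HS}^2-1\Big),\tag{6}$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. We average Lemma 12 over $\nu$ and distinguish two cases.

Suppose first that $\sum_T\nu(T)\|F_m-\Pi_TF_m\|_2^2\ge c_0/2$. Since $\|F_m\|_2\le1$ and each $\Pi_T$ is an orthogonal projection,
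$$\|F_m-\Pi F_m\|_2\ge\langle F_m,F_m-\Pi F_m\rangle=\sum_T\nu(T)\|F_m-\Pi_TF_m\|_2^2\ge\frac{c_0}2.$$

Otherwise, $\sum_T\nu(T)v(T)\ge c_0/2$. Divide each of the first $D$ axes into $m$ equal parts. This gives $m^D$ cells $Z$, and the functions $e_Z:=m^{D/2}\mathbf 1_Z$ are orthonormal. The range of $\Pi_T$ contains the indicators of the leaves, and a leaf counted in $v(T)$ meets at most $(M+2)^D$ cells. By the Cauchy–Schwarz inequality,
$$\sum_Z\langle e_Z,\Pi_Te_Z\rangle\ge m^D\sum_{V\in T}\sum_Z\frac{|V\cap Z|^2}{|V|}\ge\frac{m^Dv(T)}{(M+2)^D}.$$
Consequently,
$$\|\Pi\|_{\rm HS}^2\ge m^{-D}\Big(\sum_Z\langle e_Z,\Pi e_Z\rangle\Big)^2\ge cm^D.$$

In both cases, (6) is at least $cn^{-2s/(2s+D)}$. ∎

### 5.4 Proofs of the lemmas

#### 5.4.1 Proof of Lemma 6

For one coordinate, point 1 follows from Taylor's formula of order $l<p$. For several, replace integration against $\gamma_j$ by evaluation at $u_j$, one coordinate at a time. Each step costs at most $C\eta^s$, since the other factors are bounded in $L^1$.

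Point 2 follows from Assumption 1 and the identity $n\operatorname{Var}\hat f[\Gamma]=\int\Gamma^2f/f_X-(\int\Gamma f)^2$. ∎

#### 5.4.2 Proof of Lemma 7

1. For each $j$, the set $\{v:j\in\mathcal R(v)\}$ is closed. So the set of points $v$ of the fibre $\{v_R=u_R\}$ at which $\mathcal R(v)\supset R$ is closed. At such a point $\mathcal R(v)=R$ by maximality, and $g$ depends only on the coordinates in $R$ near $v$. Nearby points of the fibre then have the same relevant set, so this set is also open in the fibre. It contains $u$, and the fibre is connected.

2. The members of $\mathcal M$ are non-empty because $g$ is not constant. If two of them were disjoint, their fibres would meet, which contradicts point 1. If a coordinate is nowhere relevant, then $g$ is locally constant, hence constant, on every line in that direction.

3. The relevant set of the restriction at $v$ is contained in $\mathcal R(v)\setminus H$. If $|\mathcal R(v)|=r$, then $\mathcal R(v)$ belongs to $\mathcal M$ and therefore meets $H$.

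4. Fix successively the coordinates of one member of $\mathcal M$. By points 2 and 3, every resulting restriction is locally $(r-1)$-sparse. A locally $0$-sparse function is constant, so by induction the depth is at most $r+(r-1)+\dots+1$. Following the definition of the depth with the values $o_j$ produces a certificate at $o$ of size at most the depth. ∎

#### 5.4.3 Proof of Lemma 8

*Step 1: a relation between sensitive coordinates.* Let $g$ be locally $r$-sparse, and let $a$ be sensitive at $o$. Choose a point $q_a$ near which $z\mapsto g(z,o_{-a})$ is not constant. Here $o_{-a}$ denotes $o$ without its coordinate $a$. Define $\chi_a(y):=0$ if $z\mapsto g(z,y)$ is constant in a neighbourhood of $q_a$, and $\chi_a(y):=1$ otherwise. Thus $\chi_a(o_{-a})=1$.

If $a\notin\mathcal R(q_a,y)$, then $\chi_a$ vanishes near $y$. In all cases, $\chi_a$ depends near $y$ only on the coordinates in $\mathcal R(q_a,y)\setminus\{a\}$. This gives the following property.

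$(\ast)$ If $R$ is a non-empty relevant set of $\chi_a$, then $R\cup\{a\}$ is contained in a relevant set of $g$. In particular, $\chi_a$ is locally $(r-1)$-sparse.

Write $a\to b$ if $b$ is sensitive for $\chi_a$ at $o_{-a}$. Once $q_a$ is chosen, this depends only on the restriction of $g$ to the $(a,b)$-plane through $o$. The relation is therefore unchanged when other coordinates are fixed at their values in $o$.

*Step 2: the extremal case for $r=2$.* Suppose that $g$ is locally $2$-sparse and that $\mathsf C(g,o)=3$. No single coordinate lies in all the members of $\mathcal M$, since Lemma 7 would then give $\mathsf C(g,o)\le2$. As $\mathcal M$ is intersecting, it is a triangle:
$$\mathcal M=\{\{a,b\},\{b,c\},\{c,a\}\}.$$
So $g$ depends only on $a,b,c$. All three are sensitive, for otherwise two of them would form a certificate.

We claim that $\to$ is a directed cycle on $\{a,b,c\}$. The function $\chi_a$ is locally $1$-sparse, so by Lemma 7 it depends on at most one coordinate. It is not identically $1$, because the fibre on which the relevant set is $\{b,c\}$ meets the hyperplane $\{u_a=q_a\}$. Thus exactly one arrow leaves $a$, and likewise for $b$ and $c$.

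Suppose that $a\to c$ and $b\to c$. Then $\chi_a$ and $\chi_b$ depend only on coordinate $c$, so both $a$ and $b$ are relevant at $(q_a,q_b,o_c)$. By point 1 of Lemma 7, $c$ is irrelevant along the whole line $(q_a,q_b,\cdot)$. Hence $\chi_a(q_b,\cdot)$ is constant, which contradicts $a\to c$. The arrows therefore define a permutation of three elements with no fixed point, that is, a cycle.

*Step 3: the case $r=3$.* Suppose that $g$ is locally $3$-sparse with $\mathsf C(g,o)=6$. Let $S$ be the set of its sensitive coordinates. By Lemma 7, any set $H$ meeting all the members of $\mathcal M$ satisfies $6\le|H|+3$. Hence every pair of coordinates is disjoint from some member of $\mathcal M$, and every member $R$ has three elements.

Moreover, fixing $u_R=o_R$ leaves a function to which Step 2 applies. Its sensitive coordinates are those of $S\setminus R$. Thus, for every $R\in\mathcal M$, the set $S\setminus R$ is a directed cycle of length three, and each of its pairs lies in a member of $\mathcal M$.

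It follows that all members have the same number $|S|-3$ of elements in $S$, and that this number is $2$ or $3$.

*Case $|S|=5$.* Write one member as $R=\{a,b,e\}$, with $e\notin S$. Some member $R'$ is disjoint from $\{a,e\}$. It meets $R$, so $R'=\{b,c,e'\}$, with $c\in S\setminus\{a,b\}$ and $e'\notin S\cup\{e\}$. The pair $S\setminus\{a,b,c\}$ lies in a third member, whose last element is outside $S$. To meet both $R$ and $R'$, this element must equal both $e$ and $e'$. This is a contradiction.

*Case $|S|=6$.* Every pair in $S$ lies in one of the cycles $S\setminus R$, so exactly one arrow joins it. Each $\chi_a$ is locally $2$-sparse, so at most three arrows leave any vertex. There are fifteen arrows and six vertices. Hence some vertex $a$ points to exactly three others, say $b,c,e$.

Apply Step 2 to $\chi_a$, and then $(\ast)$. This shows that $\{a,b,c\}$, $\{a,c,e\}$ and $\{a,b,e\}$ belong to $\mathcal M$. Name the two remaining vertices $i$ and $j$, with $i\to j$. The complements $\{i,j,e\}$, $\{i,j,b\}$ and $\{i,j,c\}$ are directed cycles, so $j$ points to $b$, $c$ and $e$. It also points to $a$, since $a$ does not point to $j$. Four arrows leave $j$, which is a contradiction. ∎

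#### 5.4.4 Proof of Lemma 9

Two terms disagree at some coordinate, so the corresponding summands have disjoint closed supports. Every point therefore has a neighbourhood meeting at most one of these supports, and each summand depends on at most $r$ coordinates. On $\prod_jI_{\sigma_j}$, a summand equals $1$ if the word extends its term and $0$ otherwise. ∎

#### 5.4.5 Proof of Lemma 10

*Point 1.* Index the coordinates by $\mathbb Z_{2r-1}$. The $j$-th term has a $1$ at $j$ and zeros at $j+1,\dots,j+r-1$. Of two distinct indices, one is among the $r-1$ successors of the other, so their terms disagree.

*Point 2.* Divide the coordinates into groups $V_1,\dots,V_k$ of size $2k-1$. For each ordered pair $i\ne j$, draw an independent sequence $\xi^{ij}_1,\xi^{ij}_2,\dots$ of i.i.d. uniform elements of $V_i$. For $B\subset V_i$ with $|B|=k$, put
$$\tau_j(B):=\min\{t:\xi_t^{ij}\in B\}.$$
The term associated with $B$ has ones on $B$. It has zeros on $V_i\setminus B$, and on the coordinates $\xi_t^{ji}\in V_j$ for $j\ne i$ and $t\le\tau_j(B)$.

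Two terms from the same group disagree within that group. Now let $B\subset V_i$ and $B'\subset V_j$, with $i\ne j$ and, say, $t:=\tau_i(B')\le\tau_j(B)$. At the coordinate $\xi_t^{ji}$, the term of $B'$ has a one and the term of $B$ has a zero.

For fixed $B$, the variables $\tau_j(B)$ are independent and geometric, with success probability greater than $1/2$. Hence $\mathbb E(4/3)^{\tau_j(B)}\le2$. There are at most $8^k$ sets $B$, so
$$\mathbb P\Big(\exists B:\sum_j\tau_j(B)\ge10k\Big)\le8^k\,2^k\,(3/4)^{10k}<1.$$
Some outcome therefore gives a system of width $12k$.

If $|J|<k^2$, some group contains fewer than $k$ elements of $J$. That group contains a set $B$ of size $k$ disjoint from $J$, and the indicator word of $B$ is accepted.

*Point 3.* Put $b=\lceil r/2\rceil$ and $z=\lfloor r/2\rfloor$, so that
$$b+z=r,\qquad b(2z+1)=\frac{r(r+1)}2.$$
Arrange the coordinates in columns indexed by $\mathbb Z_{2z+1}$, each with $b$ cells indexed by $\mathbb Z_b$. A letter is either a blank or an element of $\mathbb Z_b^z$.

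A term consists of a column $i$ filled with non-blank letters, together with $z$ blanks. If the letters of the column sum to $(\pi_1,\dots,\pi_z)$, the blanks are placed in cell $\pi_k$ of column $i+k$, for $k=1,\dots,z$. Each term has $r$ letters. Distinct terms with the same column disagree in that column. Of two terms with different columns, one places a blank in the column of the other. So this is a system of width $r$.

Call a partial word admissible if each complete column contains exactly one blank and each incomplete column contains none. The empty word is admissible. To extend an admissible word to a new cell, write a blank if the cell completes its column, and any other letter if it does not.

Finally, let column $i$ be incomplete in an admissible word. Complete all the other columns admissibly, so that each has one blank. If we put a blank in column $i$, the word is rejected. We may instead fill column $i$ with non-blank letters, choosing the last one so that the sum gives the positions of the blanks in columns $i+1,\dots,i+z$. The word is then accepted. ∎

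#### 5.4.6 Proof of Lemma 11

We have $|\omega(\lambda z)-\omega(\lambda)|\le\|\omega_0'\|_\infty\big|\log|z|\big|/\Lambda$, and $K(z)\log|z|$ is integrable. Replacing $\ell(\lambda z)$ by $\omega(\lambda)\psi(\lambda z)$ therefore changes the first integral by at most $CA/\Lambda$. If $\omega(\lambda)=0$, the two integrals are then equal.

Otherwise $\lambda>e^\Lambda$. Subtract from the periodic function $\theta\mapsto\varphi(\omega(\lambda)\psi(\theta))$ its mean. The result has a primitive $\Phi$ with $|\Phi|\le2A$. Since $\int K=1$, the remaining difference is
$$\int K(z)\Phi'(\lambda z)\,dz=-\frac1\lambda\int K'(z)\Phi(\lambda z)\,dz.$$
Its absolute value is at most $2A\|K'\|_1e^{-\Lambda}$. ∎

#### 5.4.7 Proof of Lemma 12

We turn the tree into a sequence of queries, in the spirit of the lifting of depth to size in [Urquhart, 2011]. Let $U$ be uniform on $Q$. For $j\le D$, write $mU_j=N_j+\Theta_j$, with $N_j$ an integer and $\Theta_j\in(0,1)$. Condition on the $N_j$ and on $U_{D+1},\dots,U_d$. The phases $\Theta_j$ are then independent and uniform. We ignore the null event that $U$ lies on a cut.

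Start at the root of $T$ with all phases hidden. At any time, call *slice* the set of points compatible with what is known. If the current cut leaves the slice on one side, move to that side. Otherwise, the cut is in a direction $j\le D$ whose phase is hidden, at a position inside $(N_j/m,(N_j+1)/m)$. In that case, reveal $\Theta_j$ and move to the side containing $U$.

The process ends with the slice contained in a leaf. Given the history, the hidden phases remain independent and uniform.

Call the run *good* if every revealed phase falls in some interval $I_\sigma$ and if, at each step, the corresponding letters form an admissible word. Letters of frozen coordinates, if any, are included in this word. By Lemma 10, each revelation keeps the run good with probability at least $\rho$. A run is thus good with probability at least $\rho^D$.

Let $\mathcal E_1$ be the event that the run is good and some phase remains hidden. Let $\mathcal E_2$ be the event that it is good and all phases are revealed.

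On $\mathcal E_1$, the restriction of $\Pi_TF_m$ to the slice is a polynomial of degree less than $p$ in each hidden phase. By Lemmas 9 and 10, the restriction of $F_m$ equals $0$ on one product $B_0$ of intervals $I_\sigma$, and equals $1$ on another such product $B_1$. No polynomial equals $0$ on $B_0$ and $1$ on $B_1$. Our polynomials form a finite-dimensional space, and there are finitely many possible pairs $(B_0,B_1)$. Hence
$$\inf_P\Big(\int_{B_0}P^2+\int_{B_1}(1-P)^2\Big)\ge c_1>0.$$
Conditioning on the history gives
$$\|F_m-\Pi_TF_m\|_2^2\ge c_1\mathbb P(\mathcal E_1).$$

On $\mathcal E_2$, for every $j\le D$, the coordinate $U_j$ is within $1/m$ of an endpoint of the $j$-th side of its leaf. If one of these sides is longer than $M/m$, this happens on at most a fraction $2/M$ of the leaf. Hence
$$\mathbb P(\mathcal E_2)\le v(T)+2/M.$$

Since $\mathbb P(\mathcal E_1)+\mathbb P(\mathcal E_2)\ge\rho^D$, the lemma holds with $M=\lceil4\rho^{-D}\rceil$ and $c_0=\min(c_1,1)\,\rho^D/2$. ∎
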